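# Linear sieves with few brackets: inverse theorems and sharp entropy bounds

Claude

*Autonomous unpublished manuscript*

Birgé and Massart (1998) bound the risk of minimum contrast estimators under a covering assumption, which holds with bounded constants for linear sieves having a localized orthonormal basis. We ask whether a linear sieve can satisfy this assumption, or its bracketing counterpart, for any other reason. Essentially it cannot: after removal of a small proportion of its dimensions, such a sieve lies arbitrarily close to a sieve of comparable dimension with a localized orthonormal basis. Its functions can also be approximately recovered from $O(D)$ point values, $D$ being the dimension, with a bounded Lebesgue constant, and we find the optimal exponent in this bound. For trigonometric sieves the answer is additive: up to a small exceptional part, the spectrum must be a union of few sets with small sumsets. A criterion on the reproducing kernel gives the exact order of the bracketing constant in many examples, and a deterministic converse to Gluskin's volume inequality.

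*Keywords:* additive energy; entropy with bracketing; inverse theorems; Lebesgue constants; localized bases; sieves; volume estimates

## 1. Introduction

This paper is concerned with the converse of an elementary result of Birgé and Massart (1998). Let $\mu$ be a probability measure and $S$ a $D$-dimensional subspace of the real space $L_2(\mu)$, or *linear sieve*, with an orthonormal basis such that

$$\sum_{j=1}^D|\varphi_j|\le r\sqrt D. \tag{1.1}$$

When $r$ does not grow with $D$, as for regular histograms or wavelets, the basis is called *localized*. Rounding the coefficients to a grid of mesh about $\delta/\sqrt D$ moves a function by at most $\delta$ in $L_2$ and $r\delta$ in $L_\infty$. It reduces a ball of radius $\sigma\ge5\delta$ to at most $(6\sigma/\delta)^D$ functions. This is their Proposition 1, and its conclusion is what they call Covering Property M. They also consider Covering Property B, which asks that $(B''\sigma/\delta)^D$ brackets of size $\delta$ cover the ball. When the true parameter $s$ lies in the sieve, the latter leads to risk bounds of the form

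$$\mathrm E[\|s-\hat s\|^2]\le C(1+\log B'')D/n. \tag{1.2}$$

Our purpose is to find out *which* linear sieves have these properties with bounded constants. Both properties merely count, and neither mentions a basis. We shall see that they nevertheless force the structure (1.1). Every sieve with Property M is approximately contained in a localized sieve of proportional dimension, and the same holds for Property B after a change of density. No constant in these statements depends on $D$ or on the underlying space.

Earlier statistical work goes in the direct sense. Wong and Shen (1995) and Van de Geer (1995) assume bracketing bounds, while Barron *et al.* (1999) and Navarro and Saumard (2017) use localization as a hypothesis. We know of no earlier converse.

In approximation theory, the covering constants appear as volumes of sets of bounded functions. Gluskin (1989) gave a general lower bound for these volumes. Matching upper bounds are known for particular families: consecutive frequencies (Kashin 1980), random frames (Litvak *et al.* 2005) and two-dimensional hyperbolic layers (Kashin and Temlyakov 2003, following Talagrand 1994). The related small ball problem for the Brownian sheet was recently solved in every dimension (Bilyk *et al.* 2026; see also Wengiel 2026). The general theorems of Kuelbs and Li (1993) and Mourtada (2026) relate small ball probabilities to metric quantities of a convex set, but do not describe the function spaces for which these are small.

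Concerning sampling, Dai *et al.* (2021) deduce discretizations of integral norms from entropy bounds. Krieg *et al.* (2024) recover any $D$-dimensional space of bounded functions from $O(D)$ values with a Lebesgue constant of order $\sqrt D$. The constant we obtain is independent of $D$.

Our approach has three steps. Random sparse sums of kernels produce many functions that no small bracket can confuse. A greedy choice of sampling points then shows that either such a family exists or the sieve can be recovered from few values. Finally, a polynomial identity turns the recovery formula into an orthonormal basis.

Section 2 explains what form a converse can take. Section 3 introduces the indices and some standard upper bounds. The main results and examples are in Section 4, and the general inequality behind them is in Section 5. Section 6 discusses their scope, and the longer proofs are collected in Section 7.

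## 2. Motivations

Throughout, $\kappa,\kappa',\kappa_1,\dots$ are positive numerical constants, whereas $C$ and $c$ may depend on the parameters indicated. Constants without a subscript may change from one statement to the next. We write $\|\cdot\|$ and $d$ for the $L_2$ norm and distance, and $\bar r(S)$ for the infimum of the numbers $r$ in (1.1) over all orthonormal bases.

Property M passes to subspaces of proportional dimension (Lemma 1 below). The natural aim is therefore to *embed* $S$ in a localized sieve. The following example shows that one cannot embed all of it, even approximately.

Let $A\subset\{1,\dots,N\}$ be a set of $q$ integers whose non-zero differences are distinct. One can take $N\le\kappa q^2$ (Erdős and Turán 1941). The real trigonometric polynomials with spectrum $\pm A$ form a space of dimension $D_1=2q$. Expanding the fourth power of the analytic part shows that $\|t\|_4^4\le8\|t\|^4$ on this space. Given $D>D_1$, put $p=D_1/D$, rescale the space to $[0,p)$ and call the result $S_1$. Adding the regular histograms with $D-D_1$ bins on $[p,1)$, we obtain a sieve $S(D_1,D)$ on $[0,1)$, in which

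$$\|t\|_4^4\le(8/p)\|t\|^4\qquad\text{for }t\in S_1. \tag{2.1}$$

If $p$ is of order $1/\log D$, this sieve has Property M with bounded constants, by (3.4) below. Suppose that $d(t,\bar S)\le\|t\|/2$ for all $t\in S_1$, where $\bar S$ has an orthonormal basis $\Psi_1,\dots,\Psi_m$. Let $P_1$ be the projector onto $S_1$. By duality and Hölder's inequality,

$$\tfrac34D_1\le\sum_j\|P_1\Psi_j\|^2\le(8/p)^{1/2}\sum_j\|\Psi_j\|_{4/3}^2\le(8/p)^{1/2}\sum_j\|\Psi_j\|_1 .$$

Thus $\bar r(\bar S)\sqrt m\ge p^{3/2}D/4$, and $m/D$ and $\bar r(\bar S)$ cannot both remain bounded. This leads to the following notion.

**Definition 1.** *A linear space $\bar S\subset L_2(\mu)$ is said to* $\eta$-contain *the $D$-dimensional sieve $S$ if $d(t,\bar S)\le\eta\|t\|$ for all $t$ in a subspace of $S$ of codimension at most $\eta D$.*

The two halves of the example also show where the difficulty lies. A random element of the unit sphere has uniform norm of order $\sqrt{\log D}$ in a space of histograms, and no more than that in the space with spectrum $\pm A$. Yet only the first space has a bounded covering constant. Typical functions do not reveal the difference, and we shall have to construct exponentially many atypical ones.

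## 3. The sieves and their indices

### 3.1. The normalized kernel

Fix everywhere defined versions of an orthonormal basis of $S$ and put

$$\psi=\Big(\frac1D\sum_j\varphi_j^2\Big)^{1/2},\qquad \Phi=\|\psi\|_\infty,\qquad \mathrm d\nu=\psi^2\,\mathrm d\mu .$$

Then $\nu$ is a probability measure and $\Phi\le\bar r$. We discard the points where $\psi=0$, since all of $S$ vanishes there. To every other point $x$ corresponds a unit vector $u_x\in S$ such that

$$t(x)=\sqrt D\,\psi(x)\langle t,u_x\rangle,\qquad \mathrm E[\langle t,u_X\rangle^2]=\|t\|^2/D\qquad\text{for }t\in S. \tag{3.1}$$

Here and below $X,X'$ are independent with distribution $\nu$. We write $\rho=\langle u_X,u_{X'}\rangle$, so that $|\rho|\le1$ and $\mathrm E[\rho^2]=1/D$.

### 3.2. Covering properties and volumes

Let $\mathscr B$ be the unit ball of $S$. In the two properties the exponent is taken to be the dimension.

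**Covering Property M.** *For all $\sigma\ge5\delta>0$, the ball $\sigma\mathscr B$ has a subset of at most $(B'\sigma/\delta)^D$ points which is a $\delta$-net in $L_2$ and an $r'\delta$-net in $L_\infty$.*

**Covering Property B.** *For all $\sigma\ge5\delta>0$, the ball $\sigma\mathscr B$ is covered by at most $(B''\sigma/\delta)^D$ brackets $\{t:t^-\le t\le t^+\}$ with $\|t^+-t^-\|\le\delta$.*

The volume $\omega_D$ of $\mathscr B$ satisfies

$$(2/\sqrt D)^D\le\omega_D\le(2\pi\mathrm e/D)^{D/2}. \tag{3.2}$$

Put $v(K)=(\operatorname{vol}K/\omega_D)^{1/D}$. A *body* is a compact, convex, symmetric subset $K$ of $S$ with non-empty interior. Its envelope is $w_K(x)=\max_{t\in K}t(x)$, and clearly $K\subset\|w_K\|\mathscr B$. We define

$$b(S)=\inf_K\frac{\|w_K\|}{v(K)},\qquad b_\infty(S)=\inf_K\frac{\|w_K\|_\infty}{v(K)} .$$

Then $1\le b\le b_\infty$. If $S\subset L_\infty$, then $b_\infty=1/v(K_\infty)$, where $K_\infty=\{t\in S:\|t\|_\infty\le1\}$. Taking a cube for $K$ gives $b_\infty\le3\bar r$.

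**Proposition 1.**

*(i) Property B holds with $B''=5b$, and any admissible $B''$ is at least $2b$.*

*(ii) If $S\subset L_\infty$, Property M holds with $r'=1$ and $B'=3b_\infty$, and any admissible pair satisfies $B'r'\ge b_\infty$.*

*(iii) If $S$ is an invariant space of continuous functions on a homogeneous space of a compact group, and $\mu$ is invariant, then $b=b_\infty$.*

*Proof.* Let $T$ be a maximal subset of $\sigma\mathscr B$ whose non-zero differences lie outside $K$. Then $T+K$ covers the ball. The sets $t+K/2$, $t\in T$, are disjoint, so

$$|T|\le[(2\sigma+\|w_K\|)/v(K)]^D .$$

For (i), take a nearly optimal $K$ with $\|w_K\|=\delta/2$ and use the brackets $t\pm w_K$. For (ii), take $K=\delta K_\infty$.

Under Property B, some bracket meets the ball in a convex set $V$ with $v(V)\ge\delta/B''$. The body $K=V-V$ has $\|w_K\|\le\delta$, and $v(K)\ge2\delta/B''$ by the Brunn–Minkowski inequality. Under Property M, comparing volumes gives $v(r'\delta K_\infty)\ge\delta/B'$.

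For (iii), replace $K$ by the Minkowski average of its images under the group. The volume does not decrease, and the envelope becomes the constant $\int w_K\,\mathrm d\mu$. □

The best factor available in (1.2) is therefore of order $1+\log b(S)$. Moreover, dividing $S$ by $w=w_K/\|w_K\|$ and replacing $\mu$ by $w^2\mu$ turns Property B into Property M.

**Lemma 1.** *(i) If $S'\subset S$ has dimension $D'\ge1$, then $b(S')\le[\sqrt2\,b(S)]^{D/D'}$, and likewise for $b_\infty$.*

*(ii) If $S$ is the orthogonal sum of $S_1,\dots,S_q$, then $b(S)\le3\sqrt q\,\max_ib(S_i)$.*

*Proof.* Normalize the envelope of $K$, so that $K\subset\mathscr B$. Among the sections of $K$ parallel to $S'$ the central one is largest, whence $\operatorname{vol}K\le\omega_{D-D'}\operatorname{vol}(K\cap S')$. Since $\omega_{D'}\omega_{D-D'}\le2^{D/2}\omega_D$, we obtain (i).

For (ii), let $D_i=\dim S_i$, choose bodies $K_i\subset S_i$ with $v(K_i)=1$, and put $K=\sum_i(D_i/D)^{1/2}K_i$. Then $v(K)\ge1/3$ by (3.2), while $\|w_K\|\le\sqrt q\max_i\|w_{K_i}\|$. □

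### 3.3. An upper bound

The next lemma is essentially the argument of Gluskin (1989), and the proposition combines it with ordinary chaining.

**Lemma 2.** *Let $(y_j)$ be a countable family in $\mathscr B$, with weights $l_j\ge1$ such that $\sum_j\mathrm e^{-l_j}\le D$. Then the set $K=\{t\in S:|\langle t,y_j\rangle|\le(l_j/D)^{1/2}\text{ for all }j\}$ satisfies $v(K)\ge1/18$.*

*Proof.* The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák 1967). Hence $\sqrt{2D}\,K$ has measure at least $\prod_j(1-\mathrm e^{-l_j})\ge\mathrm e^{-2D}$. Its volume is thus at least $(2\pi)^{D/2}\mathrm e^{-2D}$, and (3.2) applies. □

**Proposition 2.** *If $\mathscr N(\delta)$ is the least cardinality of a $\delta$-net in $S$ for the set of vectors $u_x$, then*

$$b(S)\le\kappa\int_0^1\big[\log(\mathrm e+\mathscr N(\delta)/D)\big]^{1/2}\,\mathrm d\delta .$$

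*Proof.* Let $T_k$ be a minimal $2^{-k}$-net, with $T_0=\{0\}$. For $k\ge1$, each $y\in T_k$ has a parent $y'\in T_{k-1}$ at distance at most $3\cdot2^{-k}$. Apply Lemma 2 to the vectors $2^k(y-y')/3$, with weights $l_k=k+\log(\mathrm e+|T_k|/D)$. Summing along chains of parents and using (3.1), we find $w_K\le3\psi\sum_k2^{-k}\sqrt{l_k}$. This series is at most a constant times the integral. □

For trigonometric polynomials on $[0,1)$ with a symmetric spectrum contained in $[-N,N]$, we have $\|u_x-u_y\|\le2\pi N|x-y|$. Consequently

$$b=b_\infty\le\kappa[\log(\mathrm e+N/D)]^{1/2}. \tag{3.3}$$

In $S(D_1,D)$, the body $K_\infty$ is the product of the corresponding bodies of the two parts. By (3.3), $v(K_\infty)\ge[p/(\kappa\log D)]^{p/2}[(1-p)/9]^{(1-p)/2}$, so that

$$b_\infty(S(D_1,D))\le\kappa'(\log D)^{p/2}. \tag{3.4}$$

## 4. The main results, with illustrations

### 4.1. Localization is necessary

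**Theorem 1.** *Let $\mu$ be non-atomic, $B\ge1$ and $0<\eta\le1/2$. There is a constant $C=C(B,\eta)$ with the following properties.*

*(i) If $S$ satisfies Property M with $B'r'\le B$, then $S$ is $\eta$-contained in a linear sieve $\bar S$ such that*

$$\dim\bar S\le CD\qquad\text{and}\qquad\bar r(\bar S)\le C.$$

*(ii) If $S$ satisfies Property B with $B''\le B$, then $S$ is $\eta$-contained in a sieve $\bar S$ of dimension at most $CD$ which has an orthonormal basis with $\sum_j|\Psi_j|\le C\sqrt D\,\psi$. In particular, $\bar r(\bar S)\le2C\Phi$.*

Up to approximate containment, the three conditions thus define the same class.

**Corollary 1.** *Consider a collection of linear sieves over non-atomic probability measures, and the following statement: for every $\eta>0$ there is a $C$ such that each member $S$ is $\eta$-contained in a sieve of dimension at most $C\dim S$ satisfying $(*)$. The three statements obtained from the following choices of $(*)$ are equivalent:*

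*(a) Property M with $B'r'\le C$;*

*(b) Property B with $B''\le C$ and $\Phi\le C$;*

*(c) $\bar r\le C$.*

### 4.2. Recovery from point values

Theorem 1 rests on a quantitative result which holds for every $\mu$. A *sampling scheme* consists of nodes $x_1,\dots,x_m$, measurable functions $c_1,\dots,c_m$, and weights $l_j\ge1$ with $\sum_j\mathrm e^{-l_j}\le D$. It defines an operator and a weighted Lebesgue constant,

$$Qt(x)=\psi(x)\sum_jc_j(x)\frac{t(x_j)}{\psi(x_j)},\qquad \ell(Q)=\sup_x\sum_jl_j|c_j(x)| .$$

The weights allow more than $D$ nodes to be used, at a logarithmic price.

**Theorem 2.** *Let $\beta,\eta>0$ with $\beta+\eta<1$, and put*

$$L=\eta^{-36}[\kappa\,b(S)]^{2/\beta}.$$

*There is a sampling scheme with $\ell(Q)\le L$ and at most $\mathrm e^LD$ nodes such that $\|t-Qt\|\le\eta\|t\|$ on a subspace of $S$ of codimension at most $(\beta+\eta)D$.*

This theorem has a converse, and its exponent is the right one.

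**Proposition 3.** *Let $\beta,\eta\in(0,1)$. Assume that a sampling scheme satisfies $\|t-Qt\|\le\eta\|t\|$ on a subspace $S_0\subset S$ of codimension at most $\beta D$.*

*(i) One has $b(QS_0)\le18\,\ell(Q)/[(1-\beta)(1-\eta)]$.*

*(ii) Let $\beta<\beta'<1$ and $S=S(D_1,D)$, where $D_1=2\lfloor\beta'D/2\rfloor$. For $D$ large enough,*

$$\ell(Q)\ge c\log D\ge c'\,b(S)^{2/\beta'},$$

*where $c,c'>0$ depend only on $\beta,\beta',\eta$.*

Thus, when a proportion $\beta$ of the dimensions may be discarded, a bound $\ell(Q)\le Cb(S)^\gamma$ can be achieved for every $\gamma>2/\beta$ and for no $\gamma<2/\beta$.

### 4.3. A criterion on the kernel

For a given sieve it is convenient to have a lower bound which can be computed. Let $\theta(S)$ be the largest $\theta\in[1,D]$ for which $\rho$ satisfies the Bernstein-type condition

$$\mathrm E[\cosh(\lambda\rho)]\le\exp(\lambda^2/D)\qquad\text{for }0\le\lambda\le\theta. \tag{4.1}$$

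The value $\theta=1$ is always admissible.

**Theorem 3.** *Every linear sieve satisfies $b(S)\ge\kappa\sqrt{\theta(S)}$. In particular,*

$$b(S)\ge\kappa'\Big[1+\log\frac1{D\,\mathrm E[\rho^4]}\Big]^{1/2}. \tag{4.2}$$

**Applications.**

1. *Incoherent frames.* Let $u_1,\dots,u_N$ be unit vectors of $\mathbb R^D$ with $\sum_iu_i\otimes u_i=(N/D)I$. Suppose that $N\ge6D$ and that $|\langle u_i,u_j\rangle|\le\tau\le1$ for $i\ne j$. These vectors define a sieve on $N$ equally likely points. Put $\theta=\min\{1/\tau,\log(N/2D)\}$. Then $\theta\le D$, because $1/D\le1/N+\tau^2$ and because $\tau=1$ when $D=1$. Separating the event $X=X'$, we obtain for $\lambda\le\theta$
$$\mathrm E[\cosh(\lambda\rho)]\le1+0.55\lambda^2/D+\lambda^2\mathrm e^\lambda/(2N)\le1+\lambda^2/D.$$
Lemma 2 and Theorem 3 now give
$$\frac{\kappa}{\sqrt{\log(N/D)}}\le\operatorname{vol}\{t:\max_i|\langle t,u_i\rangle|\le1\}^{1/D}\le\kappa'\max\Big\{\sqrt\tau,\frac1{\sqrt{\log(N/D)}}\Big\}.$$
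The left-hand inequality is Gluskin's. It is therefore sharp for *every* such frame with $\tau\le1/\log(N/D)$.

2. *Spherical harmonics.* For the harmonics of degree $n\ge1$ on the two-dimensional sphere, $D=2n+1$ and $\rho=P_n(\cos\vartheta)$, where $\vartheta$ is the angle between $X$ and $X'$. The bound $|P_n(\cos\vartheta)|\le(n\sin\vartheta)^{-1/2}$ (Szegő 1975, Theorem 7.3.3) gives $\mathrm E[\rho^4]\le\mathrm E[|\rho|^3]\le\kappa n^{-3/2}$. Also $\|u_x-u_y\|\le n\vartheta$, so $\mathscr N(\delta)\le\kappa(n/\delta)^2$. Hence $b\asymp\sqrt{\log D}$.

3. *Additive models.* Consider the functions $\sum_{i=1}^kt_i(x_i)$ on $[0,1)^k$, where each $t_i$ is a centred trigonometric polynomial of degree at most $n$. Here $\rho$ is the average of $k$ independent centred variables, bounded by 1 and of variance $k/D$. Since $\mathrm e^y\le1+y+y^2$ on $[-1,1]$, condition (4.1) holds with $\theta=k$. Together with Lemma 1 and (3.3), this gives $b\asymp\sqrt k$, uniformly in $n$.

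### 4.4. Trigonometric sieves

Let $\Lambda=-\Lambda$ be a set of $D$ characters of a compact abelian group, and $\mu$ the Haar probability. Write $b(\Lambda)$ for the index of the space of real functions with spectrum in $\Lambda$. Let $\mathscr E(\Lambda)$ be the additive energy, that is, the number of solutions of $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ in $\Lambda$. Call a set *$\Delta$-structured* if it is a disjoint union of at most $\Delta$ symmetric sets $A$, each with $|A+A|\le\Delta|A|$.

**Theorem 4.** *(i) For every $\Lambda$,*

$$\kappa\Big[1+\log\frac{D^3}{\mathscr E(\Lambda)}\Big]^{1/2}\le b(\Lambda)\le\kappa'\Big(\frac{|\Lambda+\Lambda|}{D}\Big)^3 .$$

*(ii) For $0<\beta<1$, the set $\Lambda$ has a $\Delta$-structured subset with at least $(1-\beta)D$ elements, where $\log\Delta\le[\kappa\,b(\Lambda)]^{2/\beta}$. Conversely, a $\Delta$-structured set has index at most $\kappa\Delta^{7/2}$.*

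**Applications.** If $\Lambda$ consists of the first $D/2$ squares and their negatives, the divisor bound gives $\mathscr E(\Lambda)\le\kappa D^{5/2}$. By (3.3), $b(\Lambda)\asymp\sqrt{\log D}$. The same conclusion holds for the sets $\pm A$ of Section 2.

If $\Lambda$ consists of the primes up to $N$ and their negatives, then $D\asymp N/\log N$ and $\mathscr E(\Lambda)\le\kappa N^3/\log^4N$ (Nathanson 1996, Chapter 7). For large $N$ we obtain

$$b(\Lambda)\asymp\sqrt{\log\log D}.$$

## 5. A general approach leading to lower bounds

Theorems 2 and 3 follow from one inequality, in which the kernel $\langle u_x,u_y\rangle$ is replaced by an asymmetric one. For a subspace $F\subset S$, a measurable map $x\mapsto z_x\in F\cap\mathscr B$ is called an *$(\alpha,\theta)$-field in $F$* if $\alpha>0$, $1\le\theta\le D$ and

$$\mathrm E[\langle z_X,u_X\rangle]\ge\alpha,\qquad \mathrm E[\cosh(\lambda\langle z_X,u_{X'}\rangle)]\le\exp(\lambda^2/D)\quad\text{for }0\le\lambda\le\theta. \tag{5.1}$$

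So $z_x$ is large at $x$ and very rarely large at an independent point. Let $H(A,K)$ be the logarithm of the least number of translates of $K$ that cover $A$.

**Theorem 5.** *Let $K$ be a body with $\|w_K\|\le1$. If there is an $(\alpha,\theta)$-field in $F$ with $\alpha^4\theta\ge2^{17}$, then*

$$H\big(64\,\alpha^{-3/2}\theta^{-1/2}(F\cap\mathscr B),\,K\big)\ge2^{-16}\alpha^4D .$$

The proof is in Section 7.1. To pass from coverings to volumes we use the regular M-ellipsoids of Pisier (1989, Theorem 7.13 and Corollary 7.16). There is a numerical $\kappa_0\ge1$ such that every body $K$ admits a centred ellipsoid $\mathscr M$ with

$$\max\{H(K,s\mathscr M),H(\mathscr M,sK)\}\le\kappa_0D/s\qquad\text{for all }s\ge1. \tag{5.2}$$

Let $a_1\ge\dots\ge a_D$ be the semi-axes of $\mathscr M$, and $F_k$ the span of its first $k$ axes.

**Corollary 2.** *If $\|w_K\|\le1$, then*

$$v(K)\le\mathrm e^{\kappa_0}(a_1\cdots a_D)^{1/D}\qquad\text{and}\qquad a_k\le\mathrm e^{\kappa_0}D/k. \tag{5.3}$$

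*If moreover there is an $(\alpha,\theta)$-field in $F_k$, then, for a numerical $\kappa_1\ge1$,*

$$a_k\le\kappa_1\alpha^{-6}\theta^{-1/2}. \tag{5.4}$$

*Proof.* The first inequality follows from (5.2) with $s=1$. Next, $a_k(F_k\cap\mathscr B)\subset\mathscr M$ and $K\subset\mathscr B$. Taking $s=D/k$ and projecting onto $F_k$, we cover a $k$-dimensional ball of radius $a_k$ by $\mathrm e^{\kappa_0k}$ balls of radius $D/k$. Comparing volumes proves (5.3).

If $\alpha^4\theta\ge2^{17}$, take $s=2^{17}\kappa_0\alpha^{-4}$. Then $H((a_k/s)(F_k\cap\mathscr B),K)\le2^{-17}\alpha^4D$, and Theorem 5 forces $a_k\le64s\alpha^{-3/2}\theta^{-1/2}$.

Otherwise, let $P$ be the projector onto $F_k$. By (3.1), $\alpha^2\le\mathrm E[\|Pu_X\|^2]=k/D$. Hence $a_k\le\mathrm e^{\kappa_0}\alpha^{-2}\le2^9\mathrm e^{\kappa_0}\alpha^{-4}\theta^{-1/2}$. Since $\alpha\le1$, both cases give (5.4). □

## 6. Conclusion

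### 6.1. What the covering assumptions mean

For linear sieves, Properties M and B with bounded constants are localization assumptions, up to approximate containment and a change of density. Once the kernel spreads out, in the sense that $D\,\mathrm E[\rho^4]\to0$, no choice of nets or brackets keeps the constants bounded. This concerns the product $B'r'$. Birgé and Massart can sometimes use a large $r'$ with a small $B'$ when $D$ is much smaller than $n$, and our results do not affect that possibility.

### 6.2. Logarithmic factors in the risk

The factor in (1.2) is exactly of order $1+\log k$ for the additive models, $\log\log D$ for spherical harmonics of one degree, and $\log\log\log D$ for prime frequencies. These are limits of the method of brackets. They are not lower bounds for the risk: for Lipschitz contrasts on linear sieves, symmetrization and contraction avoid such factors (Koltchinskii 2006). The same volumes, in polar form, do give true lower bounds for differentially private answers to linear queries (Hardt and Talwar 2010).

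### 6.3. What is left open

We have optimized neither $C(B,\eta)$ in Theorem 1 nor the power of $\eta$ in Theorem 2. Section 2 shows that the exceptional subspace is needed, but we have not decided whether the distance in Theorem 1 can be made zero on the remaining subspace. Nonlinear sieves are not treated.

## 7. Proofs

### 7.1. Proof of Theorem 5

We use sparse sums with random positions and signs, as in the generic sparse model of Candès and Plan (2009). The counting argument is that of random coding.

*A good set of points.* Put $\lambda=\alpha^3\theta/512$ and

$$g(x)=\mathrm E[\cosh(\lambda\langle z_X,u_x\rangle)]-1,\qquad h(x)=\max_{t\in K}\langle t,u_x\rangle .$$

By (5.1) and (3.1), $\int g\,\mathrm d\nu\le\mathrm e^{\lambda^2/D}-1$ and $\int h^2\,\mathrm d\nu\le1/D$. Let $G$ be the set on which

$$\langle z_x,u_x\rangle\ge\frac\alpha2,\qquad h^2(x)\le\frac8{\alpha D},\qquad g(x)\le\frac8\alpha(\mathrm e^{\lambda^2/D}-1).$$

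The first condition has probability at least $\alpha/2$, and each of the others fails with probability at most $\alpha/8$. Hence $\nu(G)\ge\alpha/4$. Let $\nu_G$ be $\nu$ conditioned on $G$.

*Random sums.* Let $n=\lfloor D/\theta\rfloor$, so that $n\ge D/(2\theta)$. Draw $X_1,\dots,X_n$ from $\nu_G$ and uniform signs $\varepsilon_1,\dots,\varepsilon_n$, all independent, and put $Y=\sum_i\varepsilon_iz_{X_i}$. For $x\in G$, Bernoulli's inequality gives

$$\mathrm E[\exp(\lambda\varepsilon_1\langle z_{X_1},u_x\rangle)]\le1+32\alpha^{-2}(\mathrm e^{\lambda^2/D}-1)\le\exp\Big(\frac{32\lambda^2}{\alpha^2D}\Big).$$

Since $32n\lambda^2/(\alpha^2D)\le\alpha\lambda/16$, it follows that

$$\mathrm P[|\langle Y,u_x\rangle|\ge\alpha/8]\le2\mathrm e^{-\alpha\lambda/16}=2\exp(-2^{-13}\alpha^4\theta)=:\pi_0. \tag{7.1}$$

The same bound holds if one term of $Y$ is omitted. The assumption $\alpha^4\theta\ge2^{17}$ implies $128\pi_0\le\exp(-2^{-14}\alpha^4\theta)$.

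Let $A(y)=\{x\in G:|\langle y,u_x\rangle|\ge\alpha/8\}$. Call an outcome *regular* if

- (a) $\|Y\|^2\le8n$;
- (b) $\nu_G(A(Y))\le8\pi_0$;
- (c) $|\langle Y,u_{X_i}\rangle|\ge3\alpha/8$ for at least $n/2$ indices $i$.

By Markov's inequality, (a) and (b) each fail with probability at most $1/8$. If the inequality in (c) fails for $i$, then $|\langle Y-\varepsilon_iz_{X_i},u_{X_i}\rangle|\ge\alpha/8$. Conditioning on $X_i$ and using (7.1), we see that this has probability at most $\pi_0$. So (c) fails with probability at most $2\pi_0$, and an outcome is regular with probability at least $1/2$.

*Counting translates.* Put $\tau=(\alpha/8)(\alpha D/8)^{1/2}$. Consider a translate of $\tau K$ which contains the value $y$ of $Y$ at some regular outcome, and fix this $y$. Take any regular outcome whose $Y$ lies in the same translate. For $x\in G$,

$$|\langle Y-y,u_x\rangle|\le2\tau h(x)\le\alpha/4 .$$

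By (c), at least $n/2$ of the points $X_i$ then belong to the fixed set $A(y)$. By (b), this has probability at most $2^n(8\pi_0)^{n/2}=(32\pi_0)^{n/2}$.

In view of (a), the number of translates of $\tau K$ needed to cover $\sqrt{8n}\,(F\cap\mathscr B)$ is at least

$$\tfrac12(32\pi_0)^{-n/2}\ge(128\pi_0)^{-n/2}\ge\exp(2^{-16}\alpha^4D).$$

Finally, $\sqrt{8n}/\tau\le64\alpha^{-3/2}\theta^{-1/2}$. □

### 7.2. Proof of Theorem 3

Let $\|w_K\|=1$, let $P$ be the projector onto $F_k$, and put $z_x=Pu_x$. Then $\mathrm E[\langle z_X,u_X\rangle]=k/D$. For $j\ge1$, with $M=\mathrm E[u_X^{\otimes2j}]$,

$$\mathrm E[\langle z_X,u_{X'}\rangle^{2j}]=\langle P^{\otimes2j}M,M\rangle\le\|M\|^2=\mathrm E[\rho^{2j}].$$

Expanding the hyperbolic cosine shows that $z$ is a $(k/D,\theta(S))$-field in $F_k$. This holds for every $k$. Corollary 2 and the inequality $D^D/D!\le\mathrm e^D$ give

$$v(K)\le\kappa_1\mathrm e^{\kappa_0+6}\,\theta(S)^{-1/2},$$

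which is the first assertion.

Now let $\varepsilon=D\,\mathrm E[\rho^4]$, which lies in $[1/D,1]$. From $\cosh y\le1+y^2/2+y^4\mathrm e^{|y|}/24$ and $\lambda^2\le\mathrm e^\lambda$ we obtain

$$\mathrm E[\cosh(\lambda\rho)]\le1+\frac{\lambda^2}D\Big(\frac12+\frac{\varepsilon\mathrm e^{2\lambda}}{24}\Big).$$

Hence $\theta(S)\ge1+\frac12\log(1/\varepsilon)$, and (4.2) follows. □

### 7.3. Proof of Theorem 2

Suppose first that $L\ge2D$. Choose $x_1,\dots,x_D$ so that $|\det(u_{x_1},\dots,u_{x_D})|$ is at least half its supremum. Cramer's rule gives $u_x=\sum_jc_j(x)u_{x_j}$ with $|c_j|\le2$. With $l_j=1$, the resulting scheme is exact on $S$ and $\ell(Q)\le2D$. We may therefore assume that $2\le L<2D$.

*Choice of a subspace.* Take $K$ with $\|w_K\|=1$ and $v(K)\ge1/(2b)$, and let $k=\lceil(1-\beta)D\rceil$. By (5.3), $\prod_{j<k}a_j\le\mathrm e^{(\kappa_0+1)D}$. Therefore $a_k^{D-k+1}\ge(\kappa_2b)^{-D}$, where $\kappa_2=2\mathrm e^{2\kappa_0+1}$. Since $D-k+1>\beta D$,

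$$a_k\ge(\kappa_2b)^{-1/\beta}. \tag{7.2}$$

Let $P$ be the projector onto $F_k$.

*Choice of the nodes.* We apply an energy decrement argument, of the kind used by Frieze and Kannan (1999), to a weighted version of the lasso criterion of Tibshirani (1996). For a finite list of pairs $(x_j,l_j)$, put

$$J(x)=\min_c\Big\{\frac12\Big\|Pu_x-\sum_jc_jPu_{x_j}\Big\|^2+\frac1L\sum_jl_j|c_j|\Big\}.$$

Let $c(x)$ be the minimizer of least Euclidean norm. It is measurable, being the limit of the minimizers obtained by adding a vanishing quadratic penalty. Let $z_x=Pu_x-\sum_jc_j(x)Pu_{x_j}$. We have

$$\|z_x\|\le1,\qquad\sum_jl_j|c_j(x)|\le L/2,\qquad\langle z_x,u_x\rangle\ge\|z_x\|^2. \tag{7.3}$$

The first two bounds follow from $J\le1/2$. For the third, differentiate the criterion along $s\mapsto sc(x)$ at $s=1$. This gives $\langle z_x,Pu_x-z_x\rangle=L^{-1}\sum_jl_j|c_j(x)|\ge0$.

Appending a pair $(y,l)$ to the list lowers $J(x)$ by at least $\frac12(|\langle z_x,u_y\rangle|-l/L)_+^2$, as one sees by optimizing only the new coefficient. Start with the empty list. As long as there are a point $y$ and an integer $l\ge1$ with

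$$\mathrm E\big[(|\langle z_X,u_y\rangle|-l/L)_+^2\big]>\mathrm e^{-l}/D, \tag{7.4}$$

append $(y,l)$ and recompute $z$. Such an $l$ is smaller than $L$. Each step lowers $\mathrm E[J(X)]$, which lies in $[0,1/2]$, by at least $\mathrm e^{-l}/(2D)$. The procedure therefore stops, with $\sum_j\mathrm e^{-l_j}\le D$ and at most $\mathrm e^LD$ nodes.

*The residual is small.* For the final list, put $\xi=|\langle z_X,u_{X'}\rangle|$. By (3.1), $\mathrm E[\xi^2]\le1/D$. Combining this with the failure of (7.4) for $l=\lfloor Ls\rfloor\ge1$, we obtain

$$\mathrm E[(\xi-s)_+^2]\le\mathrm e^{1-Ls}/D\qquad\text{for all }s\ge0.$$

For $\lambda\le L/2$, Taylor's formula then gives

$$\begin{aligned}\mathrm E[\cosh(\lambda\xi)]&=1+\frac{\lambda^2}2\mathrm E[\xi^2]+\frac{\lambda^3}2\int_0^\infty\sinh(\lambda s)\,\mathrm E[(\xi-s)_+^2]\,\mathrm ds\\&\le1+\frac{\lambda^2}{2D}\Big(1+\frac{\mathrm e\lambda^2}{L^2-\lambda^2}\Big)\le1+\frac{\lambda^2}D .\end{aligned}$$

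Let $\alpha=\mathrm E[\|z_X\|^2]$. If $\alpha>0$, then (7.3) shows that $z$ is an $(\alpha,L/2)$-field in $F_k$. Comparing (5.4) with (7.2), we get

$$\alpha^{12}\le2\kappa_1^2(\kappa_2b)^{2/\beta}/L .$$

With $\kappa=2\kappa_1\kappa_2$ in the definition of $L$, this yields $\alpha\le\eta^3$.

The nodes, weights and coefficients form a sampling scheme with $\ell(Q)\le L$. For $t\in F_k$, (3.1) gives $t(x)-Qt(x)=\sqrt D\,\psi(x)\langle t,z_x\rangle$. The quadratic form $\|t-Qt\|^2$ on $F_k$ thus has trace $D\alpha\le D\eta^3$, and at most $\eta D$ of its eigenvalues exceed $\eta^2$. The other eigenvectors span the required subspace. □

### 7.4. Proofs of Theorem 1 and Corollary 1

*Proof of (ii).* Put $\varepsilon=\eta/4$ and apply Theorem 2 with both parameters equal to $\varepsilon$. We take for $L$ the upper bound $\varepsilon^{-36}(\kappa B)^{2/\varepsilon}$. Division by $\psi$ allows us to work in $L_2(\nu)$, and $\nu$ is non-atomic.

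Choose a set $Z$ with $\nu(Z)=\varepsilon^3$. Put $\phi_j=\sqrt D\,c_j\mathbb 1_{Z^c}$ and $y_j(t)=\langle t,u_{x_j}\rangle$. Then

$$f_t:=\mathbb 1_{Z^c}\,Qt/\psi=\sum_jy_j(t)\phi_j,\qquad\sum_j|\phi_j|\le L\sqrt D .$$

Delete the $\phi_j$ which vanish almost everywhere. Replace each of the others by $n_j=\lceil\sqrt D\int|\phi_j|\,\mathrm d\nu\rceil$ copies of $\phi_j/n_j$, all attached to the same node. Both relations are preserved. There are now $m\le(\mathrm e^L+L)D$ functions, and each satisfies $\int|\phi_j|\,\mathrm d\nu\le D^{-1/2}$. Their Gram matrix $\Gamma$ consequently satisfies

$$\max_j\sum_i|\Gamma_{ij}|\le L. \tag{7.5}$$

In particular its spectrum lies in $[0,L]$.

On $S$, the quadratic forms $\sum_jy_j(t)^2$ and $\|t\mathbb 1_Z\|^2$ have traces $m$ and $\varepsilon^3D$. Discard at most $\varepsilon D$ dimensions for each of them. We obtain a subspace $S_0$ of total codimension at most $\eta D$ on which, with $M=(\mathrm e^L+L)/\varepsilon$,

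$$\sum_jy_j(t)^2\le M\|t\|^2,\qquad\|t/\psi-f_t\|_{L_2(\nu)}\le2\varepsilon\|t\|. \tag{7.6}$$

Orthonormalizing the $\phi_j$ directly could destroy their localization. Instead we apply a polynomial in $\Gamma$ and correct the resulting defect on $Z$. This is a dilation of Naimark type; a similar completion of polynomials appears in Gilyén *et al.* (2019).

Let $\zeta=\varepsilon^2/M$. Approximating $(s+\zeta/2)^{-1/2}$ uniformly on $[0,L]$, we find a non-zero polynomial $p$ such that

$$sp^2(s)\le1\qquad\text{and}\qquad s[1-sp^2(s)]\le\zeta\qquad\text{on }[0,L]. \tag{7.7}$$

The polynomial $1-sp^2(s)$ has odd degree and is non-negative on $[0,L]$. By Lukács's theorem (Szegő 1975, Theorem 1.21.1), there are real polynomials $p_1,p_2$ with

$$sp^2(s)+sp_1^2(s)+(L-s)p_2^2(s)=1. \tag{7.8}$$

All three polynomials depend only on $B$ and $\eta$.

Write $\phi=(\phi_j)$ as a column vector and $|\cdot|_1$ for the $l_1$ norm. The matrix $\Gamma$ is the second moment matrix of the random vector $\phi(X)$, whose $l_1$ norm is at most $L\sqrt D$. Moreover, $(e_i)$ being the canonical basis of $\mathbb R^m$,

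$$LI-\Gamma=\sum_{i<j}|\Gamma_{ij}|\,\big(e_i-\operatorname{sgn}(\Gamma_{ij})e_j\big)^{\otimes2}+\sum_i\Big(L-\sum_j|\Gamma_{ij}|\Big)e_i^{\otimes2}.$$

The coefficients are non-negative by (7.5), and their sum is at most $Lm$. So $LI-\Gamma$ is the second moment matrix of a random vector whose $l_1$ norm is at most $2\sqrt{Lm}$.

Split $Z$ into two sets $Z_1,Z_2$ of equal measure. Every distribution on $\mathbb R^m$ can be realized on a non-atomic probability space. After rescaling, we therefore get vector functions $\phi'$ and $\phi''$, supported by $Z_1$ and $Z_2$, with Gram matrices $\Gamma$ and $LI-\Gamma$. Their $l_1$ norms are at most $C(B,\eta)\sqrt D$. Define

$$\Psi=p(\Gamma)\phi+p_1(\Gamma)\phi'+p_2(\Gamma)\phi''.$$

The three terms have disjoint supports, so (7.8) shows that the components of $\Psi$ are orthonormal. By (7.5), $\Gamma$ has norm at most $L$ on $l_1$. Hence $|\Psi|_1\le C(B,\eta)\sqrt D$.

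Let $t\in S_0$ and $y=(y_j(t))$. The vector of scalar products of $f_t$ with the components of $\Psi$ is $p(\Gamma)\Gamma y$. By (7.6) and (7.7), the squared distance from $f_t$ to their span is

$$y^{\mathsf T}[\Gamma-\Gamma^2p^2(\Gamma)]y\le\zeta M\|t\|^2=\varepsilon^2\|t\|^2 .$$

The functions $\psi\Psi_j$ are orthonormal in $L_2(\mu)$, and their span $\bar S$ satisfies $d(t,\bar S)\le3\varepsilon\|t\|$ on $S_0$. The projection onto $\bar S$ is thus injective on $S_0$, so $m\ge D/2$. This gives the bound on $\bar r(\bar S)$.

*Proof of (i).* By Proposition 1, $v(K_\infty)\ge1/B$. Let $\Sigma$ be the covariance operator of the uniform distribution on $K_\infty$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $D\Sigma$, with orthonormal eigenfunctions $\varphi_j$. Averaging the inequality $t^2\le1$ over $K_\infty$ gives

$$\sum_j\lambda_j\varphi_j^2\le D\quad\text{almost everywhere},\qquad\text{and hence}\qquad\sum_j\lambda_j\le D .$$

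The Gaussian distribution has maximal entropy for a given covariance, so $\operatorname{vol}K_\infty\le(2\pi\mathrm e)^{D/2}(\det\Sigma)^{1/2}$. By (3.2), $\prod_j\lambda_j\ge(5B^2)^{-D}$. Every partial product of the $\lambda_j$ is at most $\mathrm e^D$. For $k=\lceil(1-\eta/2)D\rceil$ it follows that $\lambda_k\ge(5\mathrm eB^2)^{-2/\eta}$.

The span $F$ of $\varphi_1,\dots,\varphi_k$ therefore has $\Phi^2(F)\le2/\lambda_k\le C(B,\eta)$. By Lemma 1, $b(F)\le2B^2$. It remains to apply Proposition 1 and part (ii) to $F$, with $\eta/2$ in place of $\eta$. □

*Proof of Corollary 1.* Since $b\le b_\infty\le3\bar r$ and $\Phi\le\bar r$, statement (c) implies (a) and (b). Conversely, let $S$ be $\eta$-contained in a sieve $\bar S_1$ as in (a) or (b), of dimension at most $CD$ with $C\ge1$. By Theorem 1, $\bar S_1$ is $(\eta/C)$-contained in a sieve $\bar S_2$ as in (c). Among the good elements of $S$, keep those whose projection onto $\bar S_1$ lies in the good subspace of $\bar S_1$. This costs at most $\eta D$ further dimensions, and shows that $\bar S_2$ $2\eta$-contains $S$. □

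### 7.5. Proof of Proposition 3

(i) Let $D_0=\dim S_0$. Apply Lemma 2 in $S_0$ to the projections of the $u_{x_j}$, with weights $l_jD/D_0$. These are admissible, since $\mathrm e^{-l_jD/D_0}\le\mathrm e^{-l_j}D_0/D$. On the resulting set $K$ we have $|Qt|\le\ell(Q)(D/D_0)\psi$. The singular values of $Q$ on $S_0$ are at least $1-\eta$, so $v(QK)\ge(1-\eta)/18$.

(ii) Here $\psi=1$. For large $D$, the space $F=S_0\cap S_1$ has dimension at least $(\beta'-\beta)D/2$. Let $P$ be its projector. Summing $\langle Qt,t\rangle\ge1-\eta$ over an orthonormal basis of $F$, we obtain

$$\tfrac12(1-\eta)(\beta'-\beta)\le\mathrm E\Big[\sum_jc_j(X)\langle Pu_{x_j},u_X\rangle\Big].$$

The nodes with $l_j>\frac12\log D$ contribute at most $2\ell(Q)/\log D$. There are at most $D^{3/2}$ other nodes, and each satisfies $\mathrm E[\langle Pu_{x_j},u_X\rangle^4]\le8/(pD^2)$ by (2.1). With the maximum taken over these nodes, their contribution is at most

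$$\ell(Q)\,\mathrm E\big[\max_j|\langle Pu_{x_j},u_X\rangle|\big]\le\ell(Q)(8/p)^{1/4}D^{-1/8}.$$

Hence $\ell(Q)\ge c\log D$, and (3.4) completes the proof. □

### 7.6. Proof of Theorem 4

We use two classical facts on finite subsets of abelian groups (Tao and Vu 2006, Chapters 2 and 6). Here $mA$ denotes the $m$-fold sumset.

- Plünnecke's inequality: if $|A+A|\le\Delta|A|$, then $|4A|\le\Delta^4|A|$.
- The Balog–Szemerédi–Gowers theorem: if $\mathscr E(A)\ge|A|^3/R$, then $A$ has a subset $A'$ with $|A'|\ge(2R)^{-\kappa}|A|$ and $|A'\pm A'|\le(2R)^\kappa|A'|$.

(i) We have $\psi=1$ and $\langle u_x,u_y\rangle=f(x-y)$, where $f=D^{-1}\sum_{\gamma\in\Lambda}\gamma$. Thus $\mathrm E[\rho^4]=\mathscr E(\Lambda)/D^4$, and the lower bound is (4.2).

For the upper bound, put $\Delta=|\Lambda+\Lambda|/D$. We use Ruzsa's covering argument. Take a maximal $T\subset3\Lambda$ such that the sets $\gamma+\Lambda$, $\gamma\in T$, are disjoint. Then $|T|\le\Delta^4$ and $3\Lambda\subset T+2\Lambda$. By induction, $m\Lambda\subset(m-2)T+2\Lambda$ for $m\ge2$, whence $|m\Lambda|\le m^{\Delta^4}\Delta D$.

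The Fourier coefficients of $f^m$ form a probability distribution on $m\Lambda$, so $\int f^{2m}\,\mathrm d\mu\ge1/|m\Lambda|$. Since $\int f^2\,\mathrm d\mu=1/D$, we get for $0<\varepsilon<1$

$$\frac{m^{-\Delta^4}}{\Delta D}\le\int f^{2m}\,\mathrm d\mu\le\mu(|f|\ge1-\varepsilon)+\frac{\mathrm e^{-\varepsilon m}}D .$$

Choose $m=\lceil4\Delta^8/\varepsilon^2\rceil$. Then $\varepsilon m\ge2\Delta^4\sqrt m\ge\Delta^4\log m+\log(2\Delta)$, and so

$$\mu(|f|\ge1-\varepsilon)\ge m^{-\Delta^4}/(2\Delta D).$$

With $\varepsilon=\delta^2/8$, the left-hand side is the measure of a closed ball of radius $\delta/2$ for the invariant pseudo-metric $\min\|u_x\pm u_y\|$. A packing argument gives $\mathscr N(\delta)\le4\Delta Dm^{\Delta^4}$. Hence $\log(\mathrm e+\mathscr N(\delta)/D)\le\kappa\Delta^4\log(2\Delta/\delta)$ for $\delta\le1$, and Proposition 2 yields $b(\Lambda)\le\kappa'\Delta^3$.

(ii) Let $A\subset\Lambda$ be symmetric with $|A|>\beta D$. By Lemma 1, $b(A)\le[\sqrt2\,b(\Lambda)]^{1/\beta}$. By (i), $\mathscr E(A)\ge|A|^3/R$, where $\log R=\kappa[\sqrt2\,b(\Lambda)]^{2/\beta}$. Take $A'$ from the Balog–Szemerédi–Gowers theorem and put $A''=A'\cup(-A')$. This is a symmetric subset of $A$, and with $R'=(2R)^{\kappa'}$ it satisfies

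$$|A''|\ge\beta D/R',\qquad|A''+A''|\le R'|A''| .$$

Starting from $A=\Lambda$, remove such sets until at most $\beta D$ elements remain. There are at most $R'/\beta$ steps, so the union of the removed sets is $(R'/\beta)$-structured. Moreover $\log(R'/\beta)\le[\kappa''b(\Lambda)]^{2/\beta}$. The converse follows from (i) and Lemma 1(ii). □

## References

Barron, A.R., Birgé, L. and Massart, P. (1999) Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, **113**, 301–413.

Bilyk, D., Neumayer, S. and Ullrich, T. (2026) The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

Birgé, L. and Massart, P. (1998) Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, **4**, 329–375.

Candès, E.J. and Plan, Y. (2009) Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, **37**, 2145–2177.

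Dai, F., Prymak, A., Shadrin, A., Temlyakov, V. and Tikhonov, S. (2021) Entropy numbers and Marcinkiewicz-type discretization. *J. Funct. Anal.*, **281**, 109090.

Erdős, P. and Turán, P. (1941) On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, **16**, 212–215.

Frieze, A. and Kannan, R. (1999) Quick approximation to matrices and applications. *Combinatorica*, **19**, 175–220.

Gilyén, A., Su, Y., Low, G.H. and Wiebe, N. (2019) Quantum singular value transformation and beyond. In *Proc. 51st ACM Symposium on Theory of Computing*, pp. 193–204.

Gluskin, E.D. (1989) Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, **64**, 85–96.

Hardt, M. and Talwar, K. (2010) On the geometry of differential privacy. In *Proc. 42nd ACM Symposium on Theory of Computing*, pp. 705–714.

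Kashin, B.S. (1980) On certain properties of the space of trigonometric polynomials with the uniform norm. *Trudy Mat. Inst. Steklov*, **145**, 111–116.

Kashin, B.S. and Temlyakov, V.N. (2003) The volume estimates and their applications. *East J. Approx.*, **9**, 469–485.

Koltchinskii, V. (2006) Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, **34**, 2593–2656.

Krieg, D., Pozharska, K., Ullrich, M. and Ullrich, T. (2024) Sampling projections in the uniform norm. arXiv:2401.02220.

Kuelbs, J. and Li, W.V. (1993) Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, **116**, 133–157.

Litvak, A.E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005) Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, **195**, 491–523.

Mourtada, J. (2026) Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

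Nathanson, M.B. (1996) *Additive Number Theory: The Classical Bases*. New York: Springer-Verlag.

Navarro, F. and Saumard, A. (2017) Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. *ESAIM Probab. Statist.*, **21**, 412–451.

Pisier, G. (1989) *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge: Cambridge University Press.

Šidák, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, **62**, 626–633.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th edn. Providence, RI: American Mathematical Society.

Talagrand, M. (1994) The small ball problem for the Brownian sheet. *Ann. Probab.*, **22**, 1331–1354.

Tao, T. and Vu, V. (2006) *Additive Combinatorics*. Cambridge: Cambridge University Press.

Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, **58**, 267–288.

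Van de Geer, S. (1995) The method of sieves and minimum contrast estimators. *Math. Methods Statist.*, **4**, 20–38.

Wengiel, N. (2026) Resolving Tusnády's problem. arXiv:2611.06998.

Wong, W.H. and Shen, X. (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339–362.
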